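# An Instantiation Dichotomy for the Monadic Theories of Orders and Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterexample-guided instantiation decides quantified linear arithmetic by substituting finitely many terms for each quantifier. This paper determines how far the method extends to monadic second-order logic over orders and trees, when any symbols may be added to write the terms, provided that input formulas may use them too. We prove that every expansion with Skolem functions of Rabin's structure, the binary tree with all its sets of nodes, is undecidable. Gurevich and Shelah had shown that such functions are not definable. A dichotomy follows. A linear order, with all its subsets, expands to a model of a theory with such an instantiation procedure exactly when it is countable and scattered. For countable trees of height at most ω, the condition is having countably many branches. In particular, the binary tree, ℚ and ω₁ admit no such procedure, although their monadic theories are decidable.

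## 1 Introduction

Quantifier instantiation reduces a quantified problem to ground problems, and the terms it uses double as solutions to synthesis problems. Reynolds, King and Kuncak [15] isolated what makes the method complete. Given a ground decision procedure, it suffices to have a *selection function* that draws terms from a finite set and always makes progress. They built such functions for linear real and integer arithmetic. They also named further theories to which they expected the framework to be relevant, among them the monadic second-order theories of tree-like structures [19], and proposed treating combinations of theories with quantifier elimination.

The original signature of a theory often has too few terms. For the integers, one adds division by constants. This does no harm: the enlarged logic is still decidable, so the new symbol may occur in later inputs, even under quantifiers. We ask whether a decidable theory can always be enlarged in this way. There are two reasons to want the enlarged logic to be closed under its own terms.

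- A solver should accept, as input, the symbols that it uses in its instances.
- A synthesized function should be usable in the next specification.

We answer this question for monadic second-order logic over all linear orders and over all countable trees of height at most ω. The main difficulty is the negative half, which must exclude every interpretation of the new symbols, including those built with the axiom of choice.

**Related Work.** The monadic theories of the binary tree and of ℚ are decidable by Rabin's theorem [13], and that of ω₁ by a theorem of Büchi [4]. Over ω, monadic logic has definable Skolem functions [17]. Gurevich and Shelah [9] showed that this fails over the binary tree. Lifsches and Shelah [11] classified the trees with Skolem functions definable from parameters. Further non-definability results appear in [1, 14]. These results concern the original signature and leave open whether new symbols help.

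Several particular additions to monadic logic are known to be undecidable: any well-order of the binary tree [6], a predicate for an infinite Cantor–Bendixson rank [7], and any non-regular ω-language with a neutral letter [2]. Section 3.4 compares these with our result. In the positive direction, Winkler [20] constructed generic Skolem functions for model complete theories that eliminate the quantifier "there are infinitely many". Instantiation with Hilbert choice terms has been used for bit-vectors [12].

**Contributions.** Section 2 defines *instantiable* theories, those with a decidable ground fragment and with selection functions for all quantifier-free formulas over their own signature. As an illustration, it shows that sets with cardinality constraints have no instantiable extension that retains their intended model.

Section 3 contains the main result. We give one synthesis conjecture over the binary tree, asking only for a finite set of nodes, such that adding *any* solution to Rabin's structure makes its theory undecidable. Section 4 transfers the result to all linear orders that are uncountable or contain ℚ. Section 5 gives one instantiable theory whose models include expansions of all remaining linear orders, and of all countable trees of height at most ω with countably many branches. The negative results for orders and trees assume that at least one model interprets the set sort as the full power set.

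### 1.1 Preliminaries

We work in ZFC and in many-sorted first-order logic with equality. As in [15], a *theory* T is an effectively given signature Σ together with a non-empty class of Σ-interpretations, its *models*. It is *decidable* if satisfiability of Σ-sentences in this class is decidable.

The *monadic model* of a structure A has a sort for the elements of A, a sort for all its subsets, the relations of A, and membership. An *expansion* may add sorts and symbols. Unless stated otherwise, *definable* means definable with parameters. An expansion 𝒜 of a monadic model *contains* a structure B if a copy of B is definable on some set of its elements.

A *Skolem function* for ψ[a, x] maps each a satisfying ∃x ψ to a witness. Here a and x may be tuples. An interpretation *has Skolem functions* if every formula of its signature has a definable one.

We write 𝔹 for {0,1}\*, ⪯ for the prefix order, and [n] for {1, …, n}. A node w is *below* u if u ⪯ w, and 𝔹_u is the set of nodes below u. Of two incomparable nodes, the lexicographically smaller one is to the *left*. A linear order is *scattered* if it has no suborder isomorphic to ℚ. By a *countable tree* we mean a non-empty prefix-closed subset of ℕ\*, ordered by ⪯. Branches are infinite.

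Besides Rabin's theorem and the translation of monadic formulas into parity tree automata [18], we use the following results.

- **Trakhtenbrot** (see [3]). Among first-order sentences with binary relation symbols, no decidable set includes all those with a finite model and excludes all unsatisfiable ones.
- **Product Ramsey theorem** [8]. For all k, h, c there is N with the following property. If the pairs (I, J) of k-subsets of [N] are colored with c colors, then there are h-subsets H₁, H₂ such that all pairs with I ⊆ H₁ and J ⊆ H₂ have the same color.
- **Siefkes** [17]. Every monadic formula over (ω, <) has a Skolem function definable without parameters.
- **Hausdorff** (see [16]). Every uncountable scattered linear order has a suborder isomorphic to ω₁ or its reverse.

We also use Fodor's lemma and the perfect set theorem. The latter says that a countable tree with uncountably many branches has a subset isomorphic to (𝔹, ⪯).

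## 2 Instantiable Theories

### 2.1 Selection Functions and Skolem Functions

To decide ∃a ∀x φ[a, x], the procedure of [15] keeps a set Γ of instances φ[k, t], where k is a tuple of fresh constants. While Γ ∪ {¬φ[k, e]} has a model, with e also fresh, a *selection function* inspects that model and Γ and returns the next tuple of terms t[k]. The function is *finite* if it has finitely many possible values. It is *monotonic* if it never returns a t such that Γ entails φ[k, t]. These two properties guarantee termination.

**Definition 1.** A theory with signature Σ is *instantiable* if satisfiability of quantifier-free Σ-formulas is decidable, and every quantifier-free Σ-formula has a finite and monotonic selection function returning Σ-terms.

The same Σ is used for inputs and for terms. The framework of [15] also permits auxiliary symbols that are barred from inputs and are rewritten away after substitution. Under that reading, every decidable theory with quantifier elimination qualifies trivially: substitute a formal symbol for a counterexample, and rewrite the instance to the result of eliminating the quantifier. Our results concern Definition 1.

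**Lemma 1.** *An instantiable theory is decidable, and each of its models has Skolem functions.*

*Proof.* Let φ be quantifier-free, and let t₁, …, tₙ be the possible values of its selection function. Put Γ = {φ[k, t₁], …, φ[k, tₙ]}. If Γ ∪ {¬φ[k, e]} had a model, the function would return some tᵢ, contradicting monotonicity. Hence

∀x φ[a, x] is equivalent to φ[a, t₁] ∧ … ∧ φ[a, tₙ].  (1)

Whether a list of terms satisfies (1) is a quantifier-free satisfiability question, so such a list can be found by enumeration. This gives effective quantifier elimination, and hence decidability.

For an arbitrary ψ, apply (1) to a quantifier-free equivalent of ¬ψ. The first tᵢ that satisfies ψ is a definable Skolem function. ∎

**Lemma 2.** *Let T be decidable. Suppose that every formula has a Skolem function defined by one parameter-free formula in all models of T. Then T has an instantiable extension by definitions.*

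*Proof.* For each ψ, search for a formula defining a Skolem function of (∃x ψ) → ψ. This function is total, and we name its components by new symbols. Formulas of the new signature translate effectively to the old one, so the extension is decidable.

Given φ, let f name the Skolem function for the translation of ¬φ, and always select f(k). This selection function is finite. It is monotonic because every model of ¬φ[k, e] satisfies ¬φ[k, f(k)]. ∎

**Definition 2.** A structure *admits instantiation* if some expansion of its monadic model is a model of an instantiable theory.

The theory may have other models, standard or not. Thus the definition also covers new symbols that are only partially specified.

### 2.2 Grids

Let 𝒜 have a sort of elements and a sort of sets that includes all finite sets of elements. We say that 𝒜 *defines grids* if there are formulas row[y, y′, p] and col[y, y′, p] with the following property. For infinitely many n, there are a value of the tuple p and distinct elements y_{ij} (i, j ∈ [n]) such that

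- row holds of y_{ij} and y_{i′j′} exactly when i = i′, and
- col holds of y_{ij} and y_{i′j′} exactly when j = j′.

**Lemma 3.** *If 𝒜 defines grids, then every theory with 𝒜 among its models is undecidable.*

*Proof.* Let θ be a sentence over binary relation symbols R₁, …, R_q. Relativize its quantifiers to a set D, and replace each atom R_l(u, u′) by

∃y ∈ E_l (row[u, y, p] ∧ col[u′, y, p]).

Add that D is non-empty, and quantify p, D, E₁, …, E_q existentially. Call the result θ\*.

If θ\* holds in any interpretation, then θ is satisfiable. If θ has a model with domain [m], then θ\* holds in 𝒜: take a grid with n ≥ m, and put D = {y_{ii} : i ≤ m} and E_l = {y_{ij} : (i, j) ∈ R_l}. A decision procedure would therefore contradict Trakhtenbrot's theorem. ∎

Suppose that the y_{ij} are *laid out in rows*, meaning that a definable relation orders them lexicographically by (i, j). Then row is definable from the parameter L = {y_{i1} : i ∈ [n]}. Indeed, two elements share a row exactly when the same members of L weakly precede them. It will thus be enough to define col.

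### 2.3 Illustration: Sets with Cardinality Constraints

Consider the interpretation consisting of an infinite set, its finite subsets, linear integer arithmetic, and the cardinality function. Its theory is decidable by quantifier elimination [10]. Each of its two ingredients has an instantiable extension by Lemma 2. Integer arithmetic has definable Skolem functions. So does the decidable weak monadic theory of (ω, <), where one selects the finite set with the least binary code.

**Proposition 1.** *No expansion of this interpretation is a model of an instantiable theory.*

*Proof.* Otherwise Lemma 1 gives a definable function c with c(X) ∈ X for all non-empty finite X. Write x ◁ y if x ≠ y and c({x, y}) = x. By Ramsey's theorem, for each n there are n² elements that are linearly ordered by ◁. Lay them out in rows. Two of them share a column exactly when they have equally many predecessors in their own rows, and this is definable. Lemmas 1 and 3 now contradict each other. ∎

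## 3 Instantiation for the Binary Tree

In this section, 𝒜 is an expansion of a monadic model that contains (𝔹, ⪯). We identify the copy with 𝔹. The left-to-right order is definable, using the set of nodes ending in 0 as a parameter.

### 3.1 A Synthesis Conjecture

Let M ⊆ 𝔹 have a least element, its *root*. The *children* of u ∈ M are the minimal elements of M strictly below u. A *ray* is an infinite sequence that starts at the root and passes to a child at each step. We call M *thin* if every element has finitely many children and there are at most countably many rays.

**Definition 3.** A *sparse bar* of M is a finite set F ⊆ M that omits the root, meets every ray, and contains no two children of the same element.

*Example 1.* The set M = 0\* ∪ 0\*10\* is thin. The set {0, 1} meets every ray, but it consists of two children of the root. The set {0, 10} is a sparse bar.

**Lemma 4.** *Every thin set has a sparse bar.*

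*Proof.* Enumerate the rays as ρ₁, ρ₂, …, and take from ρₙ the element n steps from the root. No two of these elements are children of the same element. Let F consist of the minimal ones. Then F omits the root and meets every ray.

The elements of M with no prefix in F form a finitely branching tree without rays. By König's lemma, this tree is finite. Each member of F is a child of one of its elements, so F is finite. ∎

Definition 3 is expressed by a monadic formula bar[M, F]. Consider the single-invocation synthesis conjecture

∃f ∀M ( ∃F bar[M, F] → bar[M, f(M)] ).  (2)

For the rest of the section, let σ be any function that maps each thin set to one of its sparse bars. By Lemma 4, every solution of (2) is such a function.

### 3.2 Every Position Can Win

A *stem* is a pair (Z, v), where Z is thin and v ∈ Z has no children in Z. A *family* for the stem is a finite set S of thin sets whose roots are pairwise incomparable and strictly below v. A node is *free* for S if it is strictly below v and incomparable with all roots of S.

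The set Z ∪ ⋃S is thin, and in it the children of v are exactly the roots of S. We say that G ∈ S *wins* S if the root of G belongs to σ(Z ∪ ⋃S). By Definition 3, **a family has at most one winner**.

**Lemma 5.** *There is a stem such that, for every family S and every node u free for S, some thin set G with root u wins S ∪ {G}.*

*Proof.* Suppose not. We construct stems (Zₙ, vₙ), beginning with Z₀ = {ε} and v₀ = ε. Given (Zₙ, vₙ), choose a family Sₙ and a free node vₙ₊₁ such that no thin set G with root vₙ₊₁ wins Sₙ ∪ {G}. Put

Zₙ₊₁ = Zₙ ∪ ⋃Sₙ ∪ {vₙ₊₁}.

Then (Zₙ₊₁, vₙ₊₁) is again a stem.

Let M be the union of all Zₙ. Each element of M has finitely many children. Each ray is either v₀, v₁, … or enters a member of some Sₙ. So M is thin.

For each n, the part Gₙ of M below vₙ₊₁ is a thin set with root vₙ₊₁, and M = Zₙ ∪ ⋃Sₙ ∪ Gₙ. By the choice of Sₙ and vₙ₊₁, we have vₙ₊₁ ∉ σ(M). Also v₀ ∉ σ(M), since v₀ is the root. Thus σ(M) misses a ray, a contradiction. ∎

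### 3.3 From Winners to Grids

Fix the stem of Lemma 5, and assume from now on that σ is definable in 𝒜.

A family is represented by its union U. Its roots are the minimal elements of U, and a subfamily is given by a set R of roots. Hence a single formula win[U, R, y], with Z among its parameters, says that the member with root y wins the subfamily given by R.

Let P be a family and let w be free for P. The *trace* of a thin set G ⊆ 𝔹_w is

tr_P(G) = { S ⊆ P : G wins S ∪ {G} }.

Let Tr(P, w) be the set of traces of all thin subsets of 𝔹_w. This set is finite and non-empty, and it can only shrink as w moves down. Call w *stable* for P if Tr(P, w′) = Tr(P, w) for all w′ below w. Below every free node there is a stable one, namely any node minimizing the number of traces.

We distinguish two cases, according to whether the number of traces at stable nodes is bounded.

**Lemma 6.** *If |Tr(P, w)| is unbounded over families P and nodes w stable for P, then 𝒜 defines grids.*

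*Proof.* Given n, choose P and a stable w with distinct traces τ₁, …, τₙ. Choose pairwise incomparable nodes w_{ij} below w, for i, j ∈ [n], laid out in rows from left to right. By stability, there is a thin set G_{ij} below w_{ij} with trace τ_j. Let y_{ij} be its root. These roots are also laid out in rows.

Let U be the union of the members of P and all G_{ij}, and let R₀ be the set of roots of P. The formula

∀R ⊆ R₀ ( win[U, R ∪ {y}, y] ↔ win[U, R ∪ {y′}, y′] )

says that the sets rooted at y and y′ have the same trace. So it defines col. ∎

In the second case, a bounded number of sets can answer all subfamilies at once. We use this to make the order in which sets were constructed visible to the logic.

**Lemma 7.** *If there is K such that |Tr(P, w)| ≤ K whenever w is stable for P, then 𝒜 defines grids.*

*Proof.* We proceed in four steps.

*Step 1: Teams.* Let w be free for a family P. We claim that there is a *team* at w against P. By this we mean K thin subsets of 𝔹_w with pairwise incomparable roots such that, for each S ⊆ P, some member G wins S ∪ {G}.

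Take a stable node w′ below w, and list its traces as τ₁, …, τ_K, with repetitions if needed. Choose K pairwise incomparable nodes below w′. By stability, below the i-th of them there is a thin set with trace τᵢ. By Lemma 5 applied to w′, each S ⊆ P belongs to some τᵢ. This proves the claim.

Now let N be large. Choose pairwise incomparable nodes w(p, t) strictly below v, for p, t ∈ [N], placed from left to right in the lexicographic order of (p, t). We call p the *position* and t the *time*. Visit these nodes in order of non-decreasing time. At each one, build a team against the family of all sets built so far. Let U be the union of all these sets.

*Step 2: Excluding a team that is not the latest.* Put k = K + 1. Let B consist of k of the nodes w(p, t), with distinct positions and distinct times. Call b ∈ B *strong in B* if, for every choice S of one set from each team of B∖{b}, some set G in the team at b wins S ∪ {G}.

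The node of B with the largest time is strong, because its team was built against all the others.

On the other hand, some node of B is not strong. There are K^k ways to choose one set from each team of B. The team of a strong node supplies the winner for at least K^(k−1) of these choices. Each choice has at most one winner, so at most K nodes are strong.

Let g(B) ∈ [k] be the rank in B, counted from the left, of the leftmost node that is not strong. Then

the node of rank g(B) is never the latest node of B.  (3)

Being strong is expressible using win, since the roots of the team at b are the minimal elements of U below b. So for each r ∈ [k], a formula independent of N expresses g(B) = r.

*Step 3: Making g uniform.* Let I = {p₁ < … < p_k} and J = {t₁ < … < t_k} be subsets of [N], and let π be a permutation of [k]. Define

B(I, J, π) = { w(p_r, t_{π(r)}) : r ∈ [k] }.

We call π the *pattern* of this set. Color (I, J) by the function π ↦ g(B(I, J, π)). The number of colors depends only on k.

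Fix n. If N is large enough, the product Ramsey theorem gives sets H₁, H₂ of size 2kn² on which the color is a fixed function γ.

By (3), γ(π) ≠ π⁻¹(k) for all π. So γ is not constant. Any two permutations are connected by exchanges of consecutive values. Hence there are π, π′ with γ(π) ≠ γ(π′) that agree except at two arguments a and b, where

π(a) = π′(b) = s and π(b) = π′(a) = s + 1.

*Step 4: Reading off columns.* Split each of H₁ and H₂ into k consecutive blocks of size 2n². Make the following choices.

- For each r ∉ {a, b}, choose a node with position in block r of H₁ and time in block π(r) of H₂. Let B₀ be the set of these nodes.
- Choose times s₁ < … < s_{2n} in block s of H₂.
- Choose a position p in block a of H₁, and put x_l = w(p, s_{2l−1}) for l ∈ [n].
- Choose positions p_{ij} in block b of H₁, increasing lexicographically in (i, j), and put y_{ij} = w(p_{ij}, s_{2j}).

The set B₀ ∪ {x_l, y_{ij}} has pattern π if l ≤ j, and pattern π′ otherwise. Therefore

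g(B₀ ∪ {x_l, y_{ij}}) = γ(π) if and only if l ≤ j.

The y_{ij} are laid out in rows. With X = {x₁, …, xₙ}, their columns are defined by

∀x ∈ X ( g(B₀ ∪ {x, y}) = γ(π) ↔ g(B₀ ∪ {x, y′}) = γ(π) ).

Apart from its parameters, this formula depends only on γ(π) ∈ [k]. One of these k formulas works for infinitely many n. ∎

**Theorem 1.** *Let 𝒜 be an expansion of a monadic model that contains (𝔹, ⪯). Suppose that some function definable in 𝒜 maps each thin set to one of its sparse bars, as is the case if 𝒜 has Skolem functions. Then every theory with 𝒜 among its models is undecidable.*

*Proof.* By Lemmas 6 and 7, 𝒜 defines grids. Apply Lemma 3. ∎

The *tree-like structure* over a relational structure B has domain B\*, a child relation, a copy of the relations of B on each set of siblings, and a predicate for words whose last two letters are equal. Its monadic theory is decidable whenever that of B is [19].

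**Corollary 1.** *The tree-like structure over a non-empty structure B of finite signature admits instantiation if and only if B has exactly one element.*

*Proof.* If b₀ ≠ b₁, then {b₀, b₁}\* with its prefix order is a definable copy of (𝔹, ⪯). Lemma 1 and Theorem 1 apply. If B has one element, the structure is (ω, <) up to definable relations. Siefkes's theorem and Lemma 2 apply. ∎

### 3.4 Comparison to Existing Approaches

The non-definability proofs of [1, 6, 9] exploit the fact that a monadic formula distinguishes only finitely many types of subtrees. The function σ need not have this property. The undecidability proof for well-orders in [6] does not apply either, since we are given no well-order of the nodes.

The use of a definable equivalence with many classes in Lemma 6 follows the treatment of non-regular languages in [2, 21]. There, closure properties or a neutral letter allow a word to be moved to another place. Here σ may treat isomorphic sets at different nodes in unrelated ways, and stability takes the place of this invariance.

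Sparse bars are a finite variant of the skeletons of [1]. Lemma 5 is a diagonal argument in the style of the Baire category theorem, but it needs no regularity of σ. The count in Step 2 is the usual averaging bound for hat guessing games [5].

## 4 Instantiation for Dense and Uncountable Orders

We now show that, over these orders, Skolem functions themselves supply a binary tree. In this section, 𝒜 is an expansion of a monadic model and has Skolem functions.

**Lemma 8.** *If 𝒜 contains (ℚ, <), then it contains (𝔹, ⪯).*

*Proof.* Work inside the copy of ℚ. A Skolem function assigns to each point l the range C_l of a strictly decreasing sequence with infimum l.

We choose non-empty open intervals U_u for u ∈ 𝔹, starting with U_ε = ℚ. Given U_u, pick l_u ∈ U_u and r_u ∈ C_{l_u} ∩ U_u. Then pick disjoint intervals U_{u0} and U_{u1} inside (l_u, r_u) that avoid C_{l_u}.

Let R = {r_u : u ∈ 𝔹}. Every member of R in (l_u, r_u) lies in U_{u0} ∪ U_{u1}. So r_u is the least element of C_{l_u} ∩ R, and the map l_u ↦ r_u is definable. Finally, u ⪯ w holds exactly when l_u ≤ l_w < r_u. ∎

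**Lemma 9.** *If 𝒜 contains (ω₁, <), then it contains (𝔹, ⪯).*

*Proof.* A Skolem function assigns to each limit α < ω₁ a cofinal subset C_α of α of order type ω. For a finite sequence s, let S(s) be the set of α for which the increasing enumeration of C_α begins with s. Call s *large* if S(s) is stationary. Call s *splitting* if the one-step extension sγ is large for unboundedly many γ. The empty sequence is large.

We first show, by a standard pressing-down argument, that every large s has a splitting extension. Otherwise s has only countably many large extensions, and their entries are bounded by some δ < ω₁. For each large extension s′, Fodor's lemma shows that only non-stationarily many α ∈ S(s′) have a next entry γ with s′γ not large. A countable union of non-stationary sets is non-stationary. So for some α ∈ S(s) with α > δ, every initial segment of C_α extending s is large. Then C_α is bounded by δ, a contradiction.

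Fix a splitting sequence s\*. Visit the nodes u ∈ 𝔹 breadth first. Let s be the sequence assigned to the parent of u, or s\* if u = ε. Choose β_u greater than all entries of all sequences chosen so far, with sβ_u large. Assign to u a splitting extension s_u of sβ_u. The entries added at each step exceed all earlier entries. Hence β_w occurs in s_u exactly when w ⪯ u.

Let δ < ω₁ bound all entries of all s_u. For each u, choose γ > δ with s_uγ large, and choose α_u ∈ S(s_uγ). Then β_w ∈ C_{α_u} exactly when w ⪯ u. With the parameter E = {α_u : u ∈ 𝔹}, the relation w ⪯ u is thus defined on the nodes β_w, β_u by

∀α ∈ E ( β_u ∈ C_α → β_w ∈ C_α ). ∎

**Theorem 2.** *Let A be a linear order that is uncountable or not scattered. If an expansion of its monadic model has Skolem functions, then every theory with that expansion among its models is undecidable.*

*Proof.* By Hausdorff's theorem, A has a suborder isomorphic to ℚ, ω₁ or the reverse of ω₁. Using this suborder as a parameter, and reversing it if necessary, the expansion contains ℚ or ω₁. Apply Lemma 8 or 9, and then Theorem 1. ∎

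## 5 Instantiation for Scattered Orders and Thin Trees

Let t ⊆ 𝔹 be non-empty, prefix-closed and without leaves. A *skeleton* of t is a set K of non-root nodes of t that contains exactly one child of each node, and all but finitely many nodes of each branch. It partitions t into infinite *main paths*. Each main path starts at a node outside K and continues through K.

Let T_thin be the theory whose models are the monadic models of the structures (t, K, A). Here t carries its two successor relations, K is a skeleton, and A is a non-empty subset of t. We add a sort for the elements of A and one for its subsets, together with their inclusion maps, membership, and the prefix and left-to-right relations on A. These sorts are copies of definable sets.

**Lemma 10.** *T_thin has an instantiable extension by definitions.*

*Proof.* The conditions on (t, K, A) are monadic conditions in 𝔹, so T_thin is decidable by Rabin's theorem. By Lemma 2, it remains to define Skolem functions uniformly in all models. We use the path-by-path method of Lifsches and Shelah [11].

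It suffices to treat formulas ψ[X, Y] with one output set Y ⊆ t. Nodes are coded as singletons, and tuples are handled one component at a time. Translate ψ into a parity tree automaton reading t, K, A, X and Y. All labels outside t are constant. So we may regard a run as a labelling of t by transitions, with a fixed set of states permitted on missing children.

For v ∈ t, let Acc(v) be the set of states from which the subtree at v is accepted for some choice of Y there. For a missing child, let Acc be the fixed set of permitted states. These sets are definable from X.

A *plan* for a main path and a state q assigns a Y-bit and a matching transition to each node of the path, such that:

1. the transitions fit together along the path and start in q;
2. the parity condition holds along the path;
3. each child c off the path receives a state in Acc(c).

If q belongs to Acc of the first node, a plan exists, since we may restrict an accepting run to the path. Being a plan is a monadic property of an ω-word whose letters record the input labels, the directions of the path, and the sets Acc(c). Siefkes's theorem therefore selects a plan by a fixed formula.

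Suppose that ∃Y ψ holds. On the main path of the root, use the selected plan for the initial state. On every other main path, use the selected plan for the state sent to its first node. By condition 3 and induction on the number of main paths above a node, this determines a unique labelling of t. The labelling is definable as the only one obeying this rule on all main paths.

Each branch of t eventually follows one main path, so the labelling is an accepting run. Its Y-component is the required witness. The defining formula does not depend on the model. ∎

**Lemma 11.** *Let A be a non-empty countable scattered linear order, or a countable tree with at most countably many branches. Then the monadic model of A is, up to isomorphism, a reduct of a model of T_thin.*

*Proof.* We first embed A in 𝔹 so that the prefix closure t₀ of its image has at most countably many branches.

For a tree, map n₁…n_k to 1^{n₁}0…1^{n_k}0. This map preserves and reflects ⪯. Each branch of t₀ either ends in 1^ω or codes a branch of A.

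For a linear order, use the antichain D = {00, 11}\*01, whose left-to-right order is isomorphic to ℚ, and embed A in D. Suppose that t₀ had uncountably many branches. Then there would be an embedding h of 𝔹 into t₀ preserving the prefix and left-to-right relations. Choosing an element of A below h(u) for each u ∈ D would give a copy of ℚ in A, which is impossible.

In both cases, put t = t₀0\*. This tree has no leaves and at most countably many branches. Enumerate its branches. For each node, put into K its child on the first branch that passes through it. Every branch eventually separates from the finitely many earlier ones, and from then on it stays in K. So K is a skeleton. ∎

**Theorem 3.**

1. *A non-empty linear order admits instantiation if and only if it is countable and scattered.*
2. *A countable tree admits instantiation if and only if it has at most countably many branches.*

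*One instantiable theory serves for all the positive cases.*

*Proof.* The positive cases follow from Lemmas 10 and 11. For the other linear orders, apply Lemma 1 and Theorem 2. A countable tree with uncountably many branches contains (𝔹, ⪯) by the perfect set theorem, so Lemma 1 and Theorem 1 apply. ∎

The procedure given by Lemma 10 decides satisfiability over the whole class of models of T_thin. It does not decide the theory of each individual order or tree, which may be undecidable. We make no claim about its efficiency.

*Example 2.* The ordinal ω^ω has no monadically definable Skolem functions, even with parameters [11]. By Theorem 3 it admits instantiation nonetheless, so new symbols do help. For the binary tree, ℚ and ω₁, no choice of new symbols does.

## 6 Conclusion

We have classified the linear orders, and the countable trees of height at most ω, whose monadic logic can be enlarged to a logic with a complete instantiation procedure over its own terms. Decidability of the original theory is not enough. Over the binary tree, one specification asking for a finite set already has no solution that can be added to the logic without losing decidability. Sets with cardinality constraints show that the property can also be lost when two theories are combined.

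Our negative results for orders and trees use a model with all subsets, and we leave open what happens when only other models are allowed, such as the model of regular sets. Other directions are a classification for arbitrary structures, and determining whether every expansion of Rabin's structure with Skolem functions interprets full arithmetic.
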